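# THE PRICE OF ROBUSTNESS IN FAIR SCHEDULING WITH PREDICTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Zhao et al. (2025) minimize max-stretch on one machine using predicted job sizes. With speed $1+\epsilon$ they obtain consistency $O(\sqrt P)$ and robustness $n/\epsilon$, where $P$ is the job size ratio and $n$ is the number of jobs. We determine how far this pair of guarantees can be improved.

Suppose that $n$ is not known in advance, $\rho\ge1$, and $\epsilon\rho$ is at most a constant smaller than $1$. Then the optimal consistency of a deterministic $(1+\epsilon)$-speed $\rho n$-robust algorithm is
$$\Theta\Big(1+\frac{\ln(1+\epsilon\sqrt{\rho P})}{\epsilon\rho}\Big),$$
which becomes $\Theta(1+\sqrt{P/\rho})$ at unit speed. The lower bound holds even if the entire input is predicted. The matching algorithm uses size predictions and, for $\rho>1$, a prediction of the optimal value.

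In particular, robustness $n$ and consistency $O(\sqrt P)$ can be achieved together without extra speed. At unit speed, no robustness bound depending only on $n$ permits consistency $o(\sqrt P)$, even with randomization. For known $n$, unrestricted sizes and a predicted optimal value, we also determine the deterministic trade-off up to replacing $n$ by $n-1$.

## 1 INTRODUCTION

The stretch of a job is its response time divided by its size. A scheduler that does not know the sizes must keep serving every job, because any of them might be tiny. Round Robin (RR) does so and is $n$-competitive for max-stretch, which is optimal among deterministic algorithms. A scheduler that trusts size predictions can instead let large jobs wait. The Relaxed-Greedy algorithm (RG) of Zhao et al. (2025) does so and is $O(\sqrt P)$-competitive when the predictions are correct.

To obtain both kinds of guarantee, Zhao et al. run RG at unit speed and RR on an additional $\epsilon$ of speed. They motivate the extra speed by showing that a fixed split of a unit-speed machine fails. This leaves open whether another method succeeds at unit speed, and whether their robustness $n/\epsilon$ can be reduced. Both are cases of one question: *how much consistency does a given level of robustness cost?*

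**Prediction models.** We use three models, in increasing order of information.

- In the *size model*, which is the model of RG, job $J_j$ arrives with a prediction $p_j$ of its size $p_j^*$. The extreme predictions $p_{\min}$ and $p_{\max}$ are given at the start. The error is $\eta=\max_j\max\{p_j/p_j^*,\,p_j^*/p_j\}$.
- The *value model* adds a prediction $\hat S$ of the optimal max-stretch $S^*$.
- The *full model* further adds an untrusted forecast of all jobs, including their release times and sizes.

**Consistency and robustness.** An algorithm is *$c$-consistent at ratio $P$* if its max-stretch is at most $cS^*$ whenever all predictions are correct and $p^*_{\max}/p^*_{\min}=P$. It is *$f(n)$-robust* if its max-stretch is at most $f(n)S^*$ on every instance with $n$ jobs, whatever the sizes and predictions. For randomized algorithms we use the expected max-stretch against an oblivious adversary.

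**Resource augmentation.** The algorithm has speed $1+\epsilon$ with $0\le\epsilon<1$, and $S^*$ refers to unit speed. For $\rho\ge1$ we write
$$z=\epsilon\sqrt{\rho P},\qquad \Lambda=\frac{\ln(1+z)}{\epsilon\rho}=\sqrt{\frac P\rho}\cdot\frac{\ln(1+z)}{z},$$
with $\Lambda=\sqrt{P/\rho}$ when $\epsilon=0$.

### CONTRIBUTIONS

1. **A lower bound for robust algorithms.** If $\epsilon\rho\le1-\gamma$ for some $\gamma>0$, every deterministic $\rho n$-robust algorithm has consistency $\Omega(\gamma^3(1+\Lambda))$, even in the full model. The same holds for randomized algorithms if $\epsilon\rho\le\frac12-\gamma$.

2. **A matching algorithm.** Capped Virtual Clock is $\rho n$-robust and $O(1+\Lambda)$-consistent in the value model. For $\rho=1$ the size model suffices. At unit speed this gives robustness $n$ and consistency $O(\sqrt P)$, so resource augmentation is not needed for this pair of guarantees.

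3. **A threshold at $n/\epsilon$.** Fix $\epsilon>0$ and $\rho\ge1$. The optimal deterministic consistency is $\Theta(\log P)$ if $\rho<1/\epsilon$, and is bounded independently of $P$ if $\rho>1/\epsilon$.

4. **The trade-off for a known number of jobs.** Suppose that $n\ge3$ is known and consistency $c>1$ is required at every size ratio. In the value and full models, the optimal deterministic robustness lies between $R_{n-1}$ and $R_n$ for an explicit sequence $R_n$. At unit speed it is at least $e^{(n-2)/c}$.

These results concern consistency and robustness. Our algorithm for the value model also tolerates bounded size errors. For the size model we prove no smoothness bound, so we do not supersede the $O(\eta^3\sqrt P)$ guarantee of RG.

## 2 PRELIMINARIES

**Problem definition.** Job $J_j$ is released at time $r_j\ge0$, and its size is revealed only at its completion time $C_j$. It is *active* during $[r_j,C_j)$, and $x_j(t)$ is the processing it has received by time $t$. Jobs may be preempted and may share the machine, as under RR. The objective is $\max_j(C_j-r_j)/p_j^*$. Except in Section 6, the true number of jobs is not known in advance.

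Let $S^*(t)$ be the optimal max-stretch of the jobs released by time $t$, or $1$ if there are none. We use the standard fact that Earliest Deadline First (EDF) meets all deadlines whenever some schedule does.

**Related work.** For clairvoyant max-stretch, Bender et al. (1998; 2002) give a deterministic $\Omega(P^{1/3})$ lower bound and $O(\sqrt P)$-competitive algorithms. Chekuri and Moseley (2009) prove $\Omega(P^{0.4})$ when $P$ is unknown, and Legrand et al. (2008) obtain the exponent $\sqrt2-1$. Chekuri and Moseley also show that serving the shortest job first is $(1+\epsilon)$-speed $1/\epsilon$-competitive. The non-clairvoyant lower bound of $n$ appears in Stillwell et al. (2012) and Zhao et al. (2025). The latter extend it to $n/(1+\epsilon)$ with extra speed. Our $\Omega(\sqrt P)$ bound concerns robust algorithms and is not a clairvoyant lower bound.

For total completion time with all jobs released together, consistency-robustness trade-offs were studied by Purohit et al. (2018), Wei and Zhang (2020), and Li et al. (2026). Benomar and Perchet (2026) determine the deterministic frontier. We know of no earlier frontier for max-stretch.

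We borrow several ideas.

- The pattern of large jobs followed by a medium and a small stream comes from the clairvoyant lower bounds above.
- Ending a neglected job early is the classical non-clairvoyant adversary (Motwani et al., 1994). Wei and Zhang (2020) apply it to predictions.
- Serving the smallest virtual-time tag comes from fair queueing (Zhang, 1990; Goyal et al., 1996; Cobb et al., 1998).
- Scaling deadlines by the optimum of the jobs seen so far is due to Bender et al. (1998).
- Returning to RR at the first detected error, as we do in Section 6, is also done by Li et al. (2026).

## 3 LOWER BOUNDS ON CONSISTENCY

Proofs for this section are in Appendix A.

### 3.1 CONSTRUCTION OVERVIEW

Consider unit speed first. Release a few jobs of size $P$ and one medium job of size $s$. At time $s$ the input might end, and a large job might turn out to be small. Since few jobs have arrived, robustness forces $\Omega(s/\rho)$ work on the large jobs.

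Now release unit jobs at full rate. The medium job can carry the resulting backlog only for time $O(cs)$, after which the unit jobs inherit it. Thus $c=\Omega(s/\rho)$. The optimum can postpone the large jobs throughout, provided $cs=O(P)$. Balancing the two conditions gives $c=\Omega(\sqrt{P/\rho})$.

Extra speed limits the useful medium size to $1/\epsilon$. However, the optimum can postpone large jobs from many geometric size classes at constant stretch, while a robust algorithm must serve all of them. This produces the logarithm in $\Lambda$.

### 3.2 THE BOUNDS

**Theorem 3.1** (Consistency Lower Bound). *Let $P,\rho\ge1$ and $\gamma>0$. In the full model, consider a $\rho n$-robust algorithm that is $c$-consistent at ratio $P$. Suppose that it is deterministic and $\epsilon\rho\le1-\gamma$, or that it is randomized and $\epsilon\rho\le\frac12-\gamma$. Then*
$$c\ge\max\Big\{\frac12,\ \frac{\gamma^3\Lambda}{2448}\Big\}.$$

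**Corollary 3.2** (Unit Speed). *For any function $f$, a unit-speed $f(n)$-robust algorithm has consistency $\Omega(\sqrt P)$, even if it is randomized and works in the full model. The constant depends only on $f$.*

## 4 CAPPED VIRTUAL CLOCK

Proofs for this section are in Appendix B.

### 4.1 ALGORITHM OVERVIEW

A job receives the current virtual time as its tag on arrival. The tag grows as the job is processed, and the machine serves the smallest tags.

The virtual clock never passes the tag of an active job. Hence no job can build up a claim to a long stretch of service, which gives robustness. The clock also runs slowly, so a large job that has received some service then waits for a long time, which gives consistency.

**Definition 4.1** (Tags). Let $\phi_j(x)=\min\{\rho x,\ x+p_j\}$. Given a virtual clock $v$, the tag of $J_j$ at time $t$ is $v(r_j)+\phi_j(x_j(t))$. Let $\mu(t)$ be the smallest tag of an active job, or $\infty$ if no job is active.

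---

**Algorithm 1:** Capped Virtual Clock (CVC)

**Data:** parameters $P,\rho,\epsilon$, and a positive estimate $G(t)$ of the optimum that changes only at releases

1. Set $K=36(1+\Lambda)$ and $v(0)=0$.
2. Serve the active jobs with tag $\mu(t)$. Divide the whole machine among them in inverse proportion to the current slopes of their functions $\phi_j$, so that their tags remain equal.
3. If $v(t)<\mu(t)$, advance $v$ at rate $\frac1{KG(t)}$.
4. If $v(t)=\mu(t)$, advance $v$ at rate $\min\{\frac1{KG(t)},\,\mu'(t)\}$.

---

Slopes and rates are right derivatives. Between releases, a served job remains served until it completes, and each $\phi_j$ has at most one breakpoint. The execution therefore has finitely many linear pieces. The clock is continuous and strictly increasing, and $v\le\mu$ always.

### 4.2 GUARANTEES

**Theorem 4.2** (Robustness of CVC). *For arbitrary sizes, predictions and estimates, CVC has max-stretch at most $\frac{1+\rho(n-1)}{1+\epsilon}$. In particular, it is $\rho n$-robust.*

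For $\rho=1$ this is $n/(1+\epsilon)$, which equals the deterministic non-clairvoyant lower bound.

**Theorem 4.3** (Size Model). *Run CVC with $\rho=1$ and $P=p_{\max}/p_{\min}$. Let $G(t)$ be the value of $S^*(t)$ computed from the predicted sizes. If the predictions are correct, the max-stretch is at most $108(1+\Lambda)S^*$.*

The estimate can be computed in polynomial time by Theorem 3.2 of Zhao et al. (2025).

**Theorem 4.4** (Value Model). *Run CVC with any $\rho\ge1$ and $G(t)\equiv\hat S$. If the true size ratio is at most $P$, $\hat S\ge S^*$, and $\eta\le9(1+\Lambda)$, then the max-stretch is at most*
$$108\,(1+\Lambda)\min\{\rho,\,1+\eta\}\,\hat S.$$
*In particular, CVC is $216(1+\Lambda)$-consistent.*

## 5 CONSISTENCY-ROBUSTNESS TRADE-OFFS

Theorems 3.1 and 4.2–4.4 together give the frontier.

**Theorem 5.1** (Optimal Trade-off). *Let $P,\rho\ge1$ and $\epsilon\rho\le1-\gamma$, where $\gamma>0$. In the value and full models, the optimal consistency of a deterministic $\rho n$-robust algorithm is $\Theta(1+\Lambda)$, with constants depending only on $\gamma$. For $\rho=1$ this also holds in the size model. If $\epsilon\rho\le\frac12-\gamma$, these statements hold for randomized algorithms too.*

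The restriction to $\epsilon\rho<1$ reflects a real change in the problem. The next result is proved in Appendix C.

**Corollary 5.2** (Threshold at $n/\epsilon$). *Fix $0<\epsilon<1$ and $\rho\ge1$, and let $P\to\infty$. In all three models, the optimal consistency of a deterministic $\rho n$-robust algorithm is $\Theta(\log P)$ if $\rho<1/\epsilon$ and $O(1)$ if $\rho>1/\epsilon$. In the value model, consistency $1$ is achievable at $\rho=1/\epsilon$.*

*Remark* 5.3. Theorem 6.4 of Zhao et al. (2025) makes any monotonic algorithm $n/\epsilon$-robust while preserving its consistency. EDF with deadlines $r_j+\hat Sp_j$ is a $1$-consistent fixed-priority rule to which their construction applies. By Corollary 5.2, no general transformation of this kind can deterministically achieve robustness $(1-\gamma)n/\epsilon$, even if it may lose any factor independent of $P$ and $n$ in consistency.

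## 6 SCHEDULING A KNOWN NUMBER OF JOBS

The adversary of Section 3 may stop releasing jobs early. We now give the algorithm the true value of $n$, and ask for a consistency $c>1$ that holds at every size ratio. Define
$$R_n=\max_{1\le k\le n}\ \frac{k}{\epsilon+(1-1/c)^{\,n-k}}.$$

**Theorem 6.1** (Trade-off up to One Job). *Let $n\ge3$ be known and $c>1$.*

1. *In the value model, there is a deterministic $c$-consistent algorithm whose max-stretch never exceeds $R_n$.*
2. *Every deterministic $c$-consistent algorithm has robustness at least $R_{n-1}$. This holds in the full model, even when all release times and all but one of the sizes are forecast correctly.*

The proof is in Appendix D. At unit speed, $R_{n-1}\ge e^{(n-2)/c}$, so polynomial robustness requires $c=\Omega(n/\log n)$. For fixed $\epsilon>0$ and $c$, both bounds are $(1-o(1))n/\epsilon$. Thus, for constant consistency, any fixed extra speed reduces the optimal robustness from exponential to linear.

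## 7 CONCLUSION

At unit speed, consistency of order $\sqrt P$ is both achievable with optimal robustness and unavoidable for any robustness bound in $n$ alone. With fixed extra speed, deterministic robustness $\rho n$ with $1\le\rho<1/\epsilon$ costs consistency of order $\log P$.

We have not shown that the size-model algorithm can be made smooth in $\eta$ while keeping robustness $n$. We have also not determined the randomized frontier for $\frac12\le\epsilon\rho<1$, or optimized the constants.

## A MISSING PROOFS FOR SECTION 3

Let $\beta=1$ in the deterministic case and $\beta=\frac12$ in the randomized case, so that $\epsilon\rho\le\beta-\gamma$. Two jobs of sizes $1$ and $P$, released far apart, show that $c\ge1/(1+\epsilon)\ge\frac12$. Set
$$h=\lceil16/\gamma\rceil\le17/\gamma,\qquad H=8hc/\gamma\ge1.$$

Let $m\ge1$ be an integer and $s\ge1$ a real number, both chosen later. Put $B=P/2^{m-1}$ and assume that
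$$2ms+2Hs\le B.\tag{1}$$
Write $\tau=ms$, $N=\lceil Hs\rceil\le2Hs$, and $T=\tau+N\le B$. The instance $I$ has correct predictions and consists of:

- $k=hm$ *large* jobs released at time $0$, with $h$ of each size $B,2B,\dots,2^{m-1}B=P$;
- $m$ *medium* jobs of size $s$, released at $0,s,\dots,(m-1)s$;
- $N$ *unit* jobs, released at $\tau,\tau+1,\dots,T-1$.

Its size ratio is $P$. Run the medium and unit jobs on arrival, and then the large jobs in increasing order of size. Those of size $2^iB$ finish by $B+h(2^{i+1}-1)B\le2h\cdot2^iB$. Hence $S^*(I)\le2h$.

Let $X_j$ be the processing that the algorithm gives large job $J_j$ by time $\tau$ on $I$. Put
$$n'=k+m+1,\qquad\theta=\frac k{n'},\qquad x_0=\frac{\theta\tau}{\rho n'}.$$
Then $1>\theta\ge h/(h+2)\ge1-\gamma/8$.

**Lemma A.1** (Forced Service). *Every large job satisfies $\mathbb E[\min\{X_j,x_0\}]\ge\beta x_0$.*

*Proof.* Fix $0<x\le x_0$ and a large number $M$. Form an instance $I'$ with $n'$ jobs as follows. Keep the information given at the start, the medium jobs, and the predictions of the large jobs. Give $J_j$ true size $x$ and the other large jobs true sizes $M,M^2,\dots,M^{k-1}$. Replace the unit jobs by a single unit job released at time $M^k$. The extreme predictions are still $1$ and $P$.

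Schedule $J_j$ first, then the medium jobs, then the other large jobs in increasing order, and finally the unit job. Each medium job has stretch
$$1+x/s\le1+m/n'<2-\theta\le1/\theta.$$
All other stretches tend to $1$ as $M\to\infty$. Thus $S^*(I')\le1/\theta$ for large $M$.

Run the algorithm on $I$ and $I'$ with the same random bits. By (1), $(1+\epsilon)\tau<B$, so no large job of $I$ completes by time $\tau$. If $X_j<x$, the two runs therefore agree until $\tau$, and $J_j$ has stretch greater than $\tau/x$ in $I'$. Robustness gives
$$\Pr[X_j<x]\cdot\frac\tau x\le\frac{\rho n'}\theta=\frac\tau{x_0}.$$
So $\Pr[X_j<x]\le x/x_0$. For a deterministic algorithm this forces $X_j\ge x_0$. In general,
$$\mathbb E[\min\{X_j,x_0\}]\ge\int_0^{x_0}(1-x/x_0)\,dx=x_0/2.\qquad\square$$

**Lemma A.2** (Backlog). *If (1) holds, then $H(1+2\epsilon s)\ge\gamma ms/(2\rho)$.*

*Proof.* Let $Y=\sum_j\min\{X_j,x_0\}$, summed over the large jobs. Then $Y\le kx_0=\theta^2\tau/\rho$, and $\mathbb E[Y]\ge\beta kx_0$ by Lemma A.1.

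The expected max-stretch on $I$ is at most $2hc$. By Markov's inequality, the max-stretch exceeds $H$ with probability at most $\gamma/4$. Hence some run has max-stretch at most $H$ and
$$Y\ge\Big(\beta-\frac\gamma4\Big)\frac{\theta^2\tau}\rho\ge\Big(\beta-\frac\gamma2\Big)\frac\tau\rho\ge\epsilon\tau+\frac{\gamma\tau}{2\rho}.$$

In this run, all medium jobs finish by $\tau+Hs\le T$, and at most $H$ unit jobs are unfinished at time $T$. Counting the work done by time $T$ gives $(1+\epsilon)T\ge(T-H)+Y$. Therefore
$$\frac{\gamma\tau}{2\rho}\le H+\epsilon N\le H(1+2\epsilon s).\qquad\square$$

*Proof for Theorem 3.1.* Since $c\ge\gamma^2H/136$, it suffices to show $H\ge\gamma\Lambda/18$. This is immediate if $H>\frac14\sqrt{P/\rho}$, because $\Lambda\le\sqrt{P/\rho}$. Assume therefore that $1\le H\le\frac14\sqrt{P/\rho}$. Choose
$$Z=\max\{1,z\},\qquad s=\sqrt{\rho P}/Z,\qquad m=1+\lfloor\tfrac12\log_2Z\rfloor.$$
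Then $s=\min\{\sqrt{\rho P},1/\epsilon\}\ge1$, $\epsilon s\le1$, and $m\le2^{m-1}\le\sqrt Z$. Condition (1) holds because
$$B/s\ge\sqrt Z\sqrt{P/\rho}\ge4mH\ge2m+2H.$$

Next, $ms/\rho=\sqrt{P/\rho}\cdot m/Z\ge\Lambda/3$. For $z\le1$ this holds because $m=Z=1$. For $z>1$ it follows from $\ln(1+z)\le1+\log_2z\le3m$. Lemma A.2 now gives $3H\ge\gamma\Lambda/6$. $\square$

*Proof for Corollary 3.2.* Take $\epsilon=0$ and $\gamma=\frac12$. Then $m=1$ and $h=32$, so the proof above uses robustness only on instances with $34$ jobs. Apply it with $\rho=\max\{1,f(34)/34\}$. $\square$

## B MISSING PROOFS FOR SECTION 4

*Proof for Theorem 4.2.* While $J_j$ is active, every served job has tag $\mu(t)$, and
$$v(r_j)\le v(t)\le\mu(t)\le v(r_j)+\rho p_j^*.$$
Each $\phi_i$ has slope at least $1$. So every other job receives at most $\rho p_j^*$ processing during $[r_j,C_j]$. The machine is busy throughout this interval, and hence
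$$(1+\epsilon)(C_j-r_j)\le p_j^*+(n-1)\rho p_j^*.$$
Robustness follows from $S^*\ge1$. $\square$

We prove Theorems 4.3 and 4.4 together. Let $F=S^*$ for the former and $F=\hat S$ for the latter. In both cases
$$S^*(t)\le G(t)\le F\quad\text{for all }t.$$
CVC is invariant under a common scaling of times, sizes and predictions. We may therefore assume that all true sizes lie in $[1,P]$.

Round $p_j^*$ up to the nearest number $\bar p_j$ of the form $P2^{-i}$, and call $\bar p_j$ the *class* of $J_j$. Then $\bar p_j/2<p_j^*\le\bar p_j$ and $0\le i<\ell$, where $\ell=1+\lfloor\log_2P\rfloor$.

Let $\mathcal O$ be the unit-speed EDF schedule with deadlines $r_j+2F\bar p_j$, breaking ties by order of arrival. An optimal schedule meets these deadlines, so $\mathcal O$ does too. The first lemma shows that, although $\mathcal O$ is defined using $F$, its queue lengths are bounded by the current estimate.

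**Lemma B.1** (Short Queues). *At any time $t$, at most $3G(t)$ jobs of each class are active in $\mathcal O$.*

*Proof.* Fix a class $s$. Let $Q$ be the set of jobs released by time $t$ whose deadline is at most $t+2Fs$. It contains every released job of class $s$. Up to time $t$, schedule $\mathcal O$ serves $Q$ whenever it can. So no unit-speed schedule has less unfinished work on $Q$ at time $t$.

Consider an optimal schedule for the jobs released by time $t$. If $J_j\in Q$ is unfinished at $t$ in that schedule, then $r_j>t-F\bar p_j$. Together with $r_j+2F\bar p_j\le t+2Fs$, this gives $\bar p_j<2s$, and so $\bar p_j\le s$. All such jobs therefore finish by $t+S^*(t)s$. Hence the unfinished work on $Q$ at time $t$ is at most $S^*(t)s$, in that schedule and also in $\mathcal O$.

Within a class, $\mathcal O$ serves jobs in order of arrival. At most one active job of class $s$ has been started, and each of the others has more than $s/2$ work left. There are thus at most $1+2S^*(t)\le3G(t)$ active jobs in the class. $\square$

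Say that the clock is *held at $b$* if $v=\mu$ on some nonempty interval $(b-\delta,b)$.

**Lemma B.2** (Tight Window). *If the clock is held at $b$, there is a time $a<b$ such that CVC is busy throughout $(a,b)$, and every job served in $(a,b)$ satisfies*
$$r_j\ge a\quad\text{and}\quad\phi_j(x_j(b))\le v(b)-v(r_j).$$

*Proof.* Just before $b$ we have $\mu=v<v(b)$. Let $(a,b)$ be the longest interval ending at $b$ on which $\mu<v(b)$. Some job is active at every time in it.

A job served at time $t\in(a,b)$ has a tag below $v(b)$ throughout $[r_j,t]$. Maximality of the interval gives $r_j\ge a$. Its tag grows only while it is served, so by continuity the tag is at most $v(b)$ at time $b$. $\square$

**Lemma B.3** (Recent Progress). *If the clock is held at $b$, there is a time $u\in[b-KF/2,\,b)$ with $v(b)-v(u)=\frac12$.*

*Proof.* Take $a$ from Lemma B.2. Let $L=b-a$, and let $\mathcal J$ be the set of jobs served in $(a,b)$. Then
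$$\sum_{j\in\mathcal J}x_j(b)=(1+\epsilon)L.$$
Let $u$ be the earliest time in $[a,b]$ with $v(b)-v(u)\le\frac12$.

**Step 1: virtual ages of the jobs active in $\mathcal O$.** For $t\in[a,b]$, let $D(t)$ be the sum of $v(t)-v(r_j)$ over the jobs of $\mathcal J$ that are active in $\mathcal O$ at time $t$.

Consider those of class $s$. They were released no earlier than $\max\{a,t-2Fs\}$. Their contribution to $D(t)$ is $\int^t N_s(y)v'(y)\,dy$, where $N_s(y)$ counts those released by time $y$. The counted jobs are active in $\mathcal O$ at time $y$, so $N_s(y)\le3G(y)$ by Lemma B.1. Since $v'(y)\le1/(KG(y))$, the integrand is at most $3/K$. Summing over classes gives
$$D(t)\le\frac3K\,\Sigma,\qquad\text{where }\ \Sigma=\sum_{i=0}^{\ell-1}\min\{L,\ 2FP2^{-i}\}.\tag{2}$$

**Step 2: from virtual age to work.** The inverse of $\phi_j$ is $\psi_j(w)=\max\{w/\rho,\ w-p_j\}$, which is increasing and $1$-Lipschitz. If $J_j$ is active in $\mathcal O$ at time $t$, then
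$$\psi_j\big(v(t)-v(r_j)\big)=\frac{v(t)-v(r_j)}\rho.\tag{3}$$
This is immediate for $\rho=1$. In the setting of Theorem 4.4 we have $G\equiv F$ and $\eta\le K/4$, so (3) follows from
$$v(t)-v(r_j)\le\frac{2F\bar p_j}{KF}\le\frac{4p_j^*}K\le p_j.$$

**Step 3: counting work.** Partition $\mathcal J$ by completion time in $\mathcal O$. Let $\mathcal J_1$ contain the jobs completed by $u$, $\mathcal J_2$ those completed in $(u,b]$, and $\mathcal J_3$ the rest. Lemma B.2 gives $x_j(b)\le\psi_j(v(b)-v(r_j))$ for all of them.

- For $j\in\mathcal J_1$, we simply use $x_j(b)\le p_j^*$.
- For $j\in\mathcal J_2$ with $r_j>u$, we have $x_j(b)\le\frac12\le p_j^*/2$.
- For $j\in\mathcal J_2$ with $r_j\le u$, the Lipschitz property and (3) give $x_j(b)\le p_j^*/2+(v(u)-v(r_j))/\rho$.
- For $j\in\mathcal J_3$, equation (3) gives $x_j(b)\le(v(b)-v(r_j))/\rho$.

Let $W_1$ and $W_2$ be the total sizes of $\mathcal J_1$ and $\mathcal J_2$. No job of $\mathcal J$ is released before $a$, so $W_1\le u-a$ and $W_1+W_2\le L$. Hence
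$$(1+\epsilon)L\le W_1+\frac{W_2}2+\frac{D(u)+D(b)}\rho\le L-\frac{b-u}2+\frac{D(u)+D(b)}\rho.$$
With (2), this becomes
$$\epsilon L+\frac{b-u}2\le\frac{6\,\Sigma}{K\rho}.\tag{4}$$

**Step 4: $u>a$.** By concavity of the logarithm, $\rho\Lambda\ge\ln(1+\sqrt{\rho P})\ge\frac12\ln P$. Thus $K\rho\ge36+18\ln P>12\ell$. If $u=a$, then (4) and $\Sigma\le\ell L$ give $L/2<L/2$, a contradiction. So $u>a$, and continuity gives $v(b)-v(u)=\frac12$.

**Step 5: $b-u$ is small.** Let $d=\lfloor2\log_2(1+z)\rfloor$. Then $d\le3\ln(1+z)=3\epsilon\rho\Lambda$ and $2^{-d}\le2/(1+z)^2$. Also $\ln(1+z)\ge z/(1+z)$, which gives $P/(1+z)^2\le\rho\Lambda^2$.

Bound the terms of $\Sigma$ with $i<d$ by $L$ and sum the others geometrically:
$$\Sigma\le dL+4FP2^{-d}\le3\epsilon\rho\Lambda L+8F\rho\Lambda^2.$$
Substitute this into (4). Since $K\ge36\Lambda$, the left-hand term $\epsilon L$ absorbs the term $18\epsilon\Lambda L/K$. We obtain $b-u\le96F\Lambda^2/K\le KF/2$. $\square$

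*Proof for Theorems 4.3 and 4.4.* We claim that the clock gains at least $\frac12$ on every interval $[t,t+KF]$. If it is held at some $b\in(t+KF/2,\,t+KF]$, this follows from Lemma B.3. Otherwise $v<\mu$ at all but finitely many times in the second half of the interval, where the clock then runs at rate at least $1/(KF)$.

Let $\kappa=\min\{\rho,1+\eta\}$. The clock does not pass the tag of $J_j$ before $C_j$, so
$$v(C_j)-v(r_j)\le\phi_j(p_j^*)\le\kappa p_j^*.$$
By the claim, $C_j-r_j\le(2\kappa p_j^*+1)KF\le3\kappa KF\,p_j^*$. Both theorems follow from $3K=108(1+\Lambda)$. $\square$

## C MISSING PROOFS FOR SECTION 5

*Proof for Corollary 5.2.* For $\rho<1/\epsilon$, the lower bound is Theorem 3.1 with $\gamma=1-\epsilon\rho$. The upper bound follows from Theorems 4.2 and 4.3, since an $n$-robust algorithm is $\rho n$-robust.

For $\rho\ge1/\epsilon$ we use the construction of Zhao et al. (2025). Give RR speed $1/\rho$, which bounds every stretch by $\rho n$. The remaining speed is $1+\delta$, where $\delta=\epsilon-1/\rho$.

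If $\delta>0$, use it on the active job with the smallest predicted size. We repeat the argument of Chekuri and Moseley (2009). With correct predictions, let $(a,C_j)$ be the longest interval ending at $C_j$ throughout which some job of size at most $p_j^*$ is active. These jobs are released in $[a,C_j]$ and receive at least $(1+\delta)(C_j-a)$ processing. The optimum completes them by $C_j+S^*p_j^*$. Hence $\delta(C_j-r_j)\le\delta(C_j-a)\le S^*p_j^*$, and the consistency is at most $1/\delta$.

If $\delta=0$, use the remaining speed for EDF with deadlines $r_j+\hat Sp_j$. With correct predictions these deadlines are feasible at unit speed. The additional service from RR cannot delay any completion under fixed priorities, so the consistency is $1$. $\square$

## D MISSING PROOFS FOR SECTION 6

Write $q=1-1/c$.

*Proof for Theorem 6.1, part 1.* Give each active job the due time
$$r_j+\min\{R_n\,x_j(t),\ c\hat Sp_j\},$$
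and serve the earliest due time. Among tied jobs, first serve those whose due time has stopped growing, in order of arrival. If there are none, share the machine equally.

Switch permanently to RR as soon as one of the following happens:

- a job completes before receiving its predicted size;
- a job receives its predicted size without completing;
- the optimum of the released jobs, computed from their predicted sizes, exceeds $\hat S$.

First consider an instance with at most $n$ jobs, correct size predictions, and $S^*\le\hat S$. We claim that no active job ever has a due time in the past.

Suppose that a job active at time $t$ has due time $b<t$. Let $(a,t)$ be the longest interval ending at $t$ throughout which some active job has due time at most $b$. Due times never decrease and are at least the release times, so $a\le b$. As in Lemma B.2, the machine spends $(a,t)$ on jobs released in $[a,b]$, and only while their due times are at most $b$. With $L=b-a$, this work exceeds $(1+\epsilon)L$.

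Suppose that $m$ of these jobs satisfy $r_j+c\hat Sp_j\le b$. Each of the others receives at most $L/R_n$ of this work. Number the $m$ jobs in order of completion in an optimal schedule. There, the $i$-th completes by
$$r_i+\hat Sp_i\le b-(c-1)p_i,$$
since $\hat S\ge1$. Thus $w_i=L-p_1-\dots-p_i$ satisfies $w_i\ge(c-1)p_i$. This gives $w_{i-1}\ge cp_i$ and then $w_i\ge qw_{i-1}$, where $w_0=L$. The $m$ jobs therefore have total size at most $(1-q^m)L$. By the definition of $R_n$, the total work is at most
$$(1-q^m)L+\frac{(n-m)L}{R_n}\le(1+\epsilon)L.$$
This contradiction proves the claim. The claim gives $c$-consistency, and also $x_j(t)\ge(t-r_j)/R_n$ for every active job.

Now take an arbitrary instance. Until the switch, the run coincides with the run on the jobs released before the switch, taken with their predicted sizes. The claim applies to that instance, so $x_j(t)\ge(t-r_j)/R_n$ holds up to the switch. Afterwards, RR serves each active job at rate at least $(1+\epsilon)/n\ge1/R_n$, which preserves the inequality. Every stretch is therefore at most $R_n$. $\square$

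*Proof for Theorem 6.1, part 2.* Choose $k\in\{2,\dots,n\}$ so that $k-1$ attains the maximum defining $R_{n-1}$. Put $m=n-k$ and
$$g=\frac1{R_{n-1}}=\frac{\epsilon+q^m}{k-1}.$$
We have $g<1$, because $R_{n-1}\ge(n-1)/(1+\epsilon)>1$.

Release $k$ large jobs of sizes $M,M^2,\dots,M^k$ at time $0$. For $0\le i<m$, release a *chain* job of size $(1-g)q^i/c$ at time $1-(1-g)q^i$. The chain jobs arrive back to back, starting at time $g$, and each satisfies $r_j+cp_j^*=1$. Their total size is $(1-g)(1-q^m)\ge1-g-q^m$. All predictions are correct.

Fix $\delta\in(0,1)$. Serving the chain on arrival and the large jobs afterwards shows that $S^*\le1+\delta$ for large $M$. A $c$-consistent algorithm must then finish the chain by time $1+\delta$. By that time the large jobs have received at most
$$(1+\epsilon)(1+\delta)-(1-g-q^m)\le kg+2\delta$$
processing in total. One of them has therefore received at most $g+\delta$.

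Change the true size of that job to $g+2\delta$, keeping all predictions. The run is unchanged until time $1+\delta$, so this job has stretch at least $1/(g+2\delta)$. An offline schedule can serve it first, delay each chain job by $2\delta$, and then serve the other large jobs. The max-stretch of that schedule tends to $1$ as $\delta\to0$ and $M\to\infty$. Hence the robustness is at least $1/g=R_{n-1}$. $\square$
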